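\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\B}{\mathcal{B}_L}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\dg}{^\circ}
\newcommand{\eqn}[1]{Eqn.~(\ref{#1})}

\begin{document}
\title{The sharp rate for stable lattice sampling\\ on the rotation group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many samples are needed to recover a signal on the rotation group $\SO$ stably, when the samples form a lattice in the Euler angles and all three band-limits equal $L$. To leading order the answer is $(10-4\sqrt3)L^3\approx3.07L^3$, compared with the $4L^3$ samples of existing equiangular and Gauss-Legendre sampling theorems. For every $L\ge4$ we give an explicit staggered grid of this size, with noise amplification $O(L)$ and a theoretically exact Wigner transform costing $O(L^4)$ operations. With $\varepsilon L^3$ more samples the amplification is bounded independently of $L$. On any lattice with $\varepsilon L^3$ fewer samples, for large $L$, some signal of unit norm is exponentially small at every sample. The constant comes from a packing problem, which we solve: the densest lattice packing of the bicylinder, or Steinmetz solid, has density $(20+8\sqrt3)/39$.
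\end{abstract}

%==============================================================================
\section{Introduction}

\IEEEPARstart{P}{etersen} and Middleton showed in 1962 that lattice sampling in Euclidean space is a packing problem \cite{pm}. A lattice captures all signals with a given spectrum when the translates of that spectrum by the dual lattice do not overlap, so the densest packing gives the lowest sampling rate. Lattices are also the natural setting for the fast Fourier transform (FFT).

On curved manifolds these computational advantages can be kept by sampling on a lattice in angular coordinates. On the sphere, at band-limit $L$, the equiangular sampling theorem of Driscoll \& Healy uses $\sim4L^2$ samples \cite{dh} and that of McEwen \& Wiaux uses $\sim2L^2$ \cite{mw}. Schemes with rings of varying size, which are not lattices, reach $L^2$ \cite{kkm,k26}.

Signals on the rotation group $\SO$ arise in directional wavelet analysis, rotational matching and crystallography. At band-limit $L$ they have $(4L^3-L)/3$ degrees of freedom. Kostelec \& Rockmore recover them from $8L^3$ equiangular samples \cite{kr}. McEwen, B\"uttner, Leistedt, Peiris \& Wiaux reduced this number to $\sim4L^3$ by a periodic extension to the three-torus, with an exact $O(L^4)$ transform \cite{so3}. Gauss-Legendre sampling gives the same asymptotic count \cite{gl}, and such product grids remain the basis of recent work on exact transforms \cite{price,hw}. Fewer points suffice if the lattice structure is given up. Quadrature rules can be computed numerically at a given degree \cite{gp}, and general subsampling algorithms find stable sets at any oversampling factor above one \cite{bsu}. These sets are not given in closed form. It is natural to ask how far one can go below $4L^3$ while remaining on a lattice.

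In this article we answer that question when the harmonic, azimuthal and directional band-limits all equal $L$. By a \emph{lattice sampling} we mean the set of rotations whose Euler angles lie in
\begin{equation}\label{lattice}
(\rho_0+\Lambda)\cap\bigl([0,2\pi)\times[0,\pi]\times[0,2\pi)\bigr),
\end{equation}
where $\Lambda\subset\R^3$ is any lattice of rank three and $\rho_0$ is any shift. Equiangular grids, staggered grids and rank-one lattices are all included. We show that the threshold for stable lattice sampling is
\[
(10-4\sqrt3)L^3=3.0717\ldots L^3
\]
samples. An explicit grid attains it (Theorem~\ref{thm:sampling}) and has an exact $O(L^4)$ transform (Theorem~\ref{thm:fast}). Lattice sampling with any smaller constant is exponentially unstable (Theorem~\ref{thm:lower}).

The reason is geometric. The periodic extension of \cite{so3} has its spectrum in a cube. Near a given rotation, however, a band-limited signal essentially contains only the frequencies in an ellipsoid. As the rotation varies these ellipsoids sweep out $LK$, where
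\begin{equation}\label{K}
K=\{(x,y,z):x^2+z^2\le1,\ y^2+z^2\le1\}
\end{equation}
is the bicylinder. It is this body that must be packed. A related link between local spectra and lattice packings, for polynomials on the cube, is discussed by Huang \cite{huang}. Apart from polytopes and cylinders, densest lattice packings are known for few solids, among them the ball, its frustums and the double cone (see \cite{bh,bk}). We know of no earlier solution for the bicylinder, and give one in Theorem~\ref{thm:packing}, starting from Minkowski's classification of critical lattices.

We first recall the harmonic analysis that we need and prove the sampling theorem. We then solve the packing problem and deduce the lower bound. Fast algorithms and a comparison of sample counts follow, and we close with some remarks on the scope of the results.

%==============================================================================
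\section{Harmonic Analysis on the Rotation Group}

We use $zyz$ Euler angles $\rho=(\alpha,\beta,\gamma)$ and write $\|f\|$ for the $\mathrm L^2$ norm with respect to the invariant probability measure. The Wigner functions $D^\ell_{mn}(\rho)=\e^{-\ii m\alpha}d^\ell_{mn}(\beta)\e^{-\ii n\gamma}$, with $|m|,|n|\le\ell$, form an orthogonal basis. They are eigenfunctions, with eigenvalue $\ell(\ell+1)$, of the operator \cite{var}
\begin{equation}\label{lap}
\Lap=-\partial_\beta^2-\cot\beta\,\partial_\beta-\frac{\partial_\alpha^2-2\cos\beta\,\partial_\alpha\partial_\gamma+\partial_\gamma^2}{\sin^2\beta}.
\end{equation}
Let $\B$ be the span of those with $\ell<L$. The Wigner transform of $f\in\B$ is its list of coefficients in this basis.

The expression of $d^\ell_{mn}$ through Jacobi polynomials \cite{var} shows that $\B$ consists of the functions
\begin{equation}\label{expand}
f(\rho)=\sum_{|m|,|n|<L}g_{mn}(\beta)\,\e^{\ii(m\alpha+n\gamma)},\qquad g_{mn}\in\mathcal V_{mn},
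\end{equation}
where, with $p=|m-n|$, $q=|m+n|$ and $\mu=(p+q)/2=\max(|m|,|n|)$,
\begin{equation}\label{Vmn}
\mathcal V_{mn}=\bigl\{\sin^p(\beta/2)\cos^q(\beta/2)\,P(\cos\beta):\deg P<L-\mu\bigr\}.
\end{equation}
Each $g\in\mathcal V_{mn}$ is a trigonometric polynomial of degree less than $L$ with $g(-\beta)=(-1)^{m+n}g(\beta)$. This is the periodic extension of \cite{so3}. We put $\|g\|^2=\pi^{-1}\int_0^\pi|g|^2\,\mathrm d\beta$ and denote the norm on the three-torus by $\|f\|_{\rm T}^2=\sum\|g_{mn}\|^2$. Since $\sin\beta\le1$,
\begin{equation}\label{haar}
\|f\|\le\sqrt{\pi/2}\,\|f\|_{\rm T}.
\end{equation}

Components of high order oscillate slowly in $\beta$, in the following sense.

\begin{lemma}\label{lem:bern}
If $g\in\mathcal V_{mn}$ and $\mu\ge1$, then $\|g'\|^2\le\bigl[(L-1)^2-(\mu-1)^2\bigr]\|g\|^2$.
\end{lemma}

\begin{proof}
Consider the P\"oschl--Teller operator \cite{pt}
\[
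H=-\frac{\mathrm d^2}{\mathrm d\beta^2}+\frac{p(p-1)}{4\sin^2(\beta/2)}+\frac{q(q-1)}{4\cos^2(\beta/2)}.
\]
The functions $\phi_r=\sin^{p+2r}(\beta/2)\cos^q(\beta/2)$, $0\le r<L-\mu$, form a basis of $\mathcal V_{mn}$, and differentiation gives
\[
H\phi_r=(\mu+r)^2\phi_r-r(p+r-\tfrac12)\phi_{r-1}.
\]
Thus $H$ preserves $\mathcal V_{mn}$ and its eigenvalues there are at most $(L-1)^2$. It is symmetric on this space, because the boundary terms in an integration by parts vanish by parity. By the Cauchy--Schwarz inequality its potential is at least $\frac14\bigl(\sqrt{p(p-1)}+\sqrt{q(q-1)}\bigr)^2\ge(\mu-1)^2$. Hence
\[
\|g'\|^2+(\mu-1)^2\|g\|^2\le\langle Hg,g\rangle\le(L-1)^2\|g\|^2.\qedhere
\]
\end{proof}

%==============================================================================
\section{Sampling Theorem}\label{sec:sampling}

We take $L$ equispaced values of $\beta$. At each we place a slightly rotated square grid in $(\alpha,\gamma)$, shifted by half a cell from one value of $\beta$ to the next. Let $L\ge4$, choose an integer $a$ with $\sqrt3L\le a\le2L-1$, and put
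\[
b=2L-1-a,\qquad\tau=a-\sqrt3L.
\]
The sampling set $X$ consists of the rotations $(\alpha,\beta_j,\gamma)$ with
\begin{equation}\label{nodes}
\beta_j=\frac{\pi(2j+1)}{2L},\qquad a\alpha+b\gamma\equiv-b\alpha+a\gamma\equiv j\pi\pmod{2\pi},\qquad j\in\{0,\dots,L-1\}.
\end{equation}
This is a lattice sampling with $a^2+b^2$ points for each $j$. We write $\|f\|_X$ for the root mean square of $f$ over $X$.

\begin{theorem}\label{thm:sampling}
The set $X$ has $L(a^2+b^2)\le(10-4\sqrt3)L^3+4\tau L^2$ points. Every $f\in\B$ is determined by its samples on $X$, and
\begin{equation}\label{frame}
\frac{1+2\tau}{6L}\,\|f\|_{\rm T}\le\|f\|_X\le\sqrt2\,\|f\|_{\rm T}.
\end{equation}
\end{theorem}

The choice $a=\lceil\sqrt3L\rceil$ gives $(10-4\sqrt3)L^3+O(L^2)$ samples and a ratio $O(L)$ between the two constants in \eqn{frame}. For small fixed $\varepsilon>0$, taking $\tau\sim\varepsilon L/4$ adds at most $\sim\varepsilon L^3$ samples and reduces the ratio to $O(1/\varepsilon)$.

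\begin{proof}
As a function of real $a$, the quantity $a^2+(2L-1-a)^2$ is at most $(10-4\sqrt3)L^2$ at $a=\sqrt3L$, and its derivative is at most $4L$ in the range considered. This gives the count.

For fixed $j$, two exponentials in \eqn{expand} are orthogonal over the samples unless their frequencies differ by $r(a,b)+s(-b,a)$ with $r,s\in\Z$. The maximum norm of this vector is $2L-1$ if $|r|=|s|=1$, and at least $\sqrt2a>2L$ if $r^2+s^2\ge4$. The only non-zero differences that can occur are therefore $\pm(a,b)$ and $\pm(-b,a)$. No two of these four vectors differ by a third, so each alias class has one or two members. Consequently
\begin{equation}\label{split}
\|f\|_X^2=\sum_{\rm singles}\frac1L\sum_{j=0}^{L-1}|g(\beta_j)|^2+\sum_{\rm pairs}\frac1L\sum_{j=0}^{L-1}\bigl|g_1(\beta_j)+(-1)^jg_2(\beta_j)\bigr|^2.
\end{equation}
Since $a+b$ is odd, the two members of a pair have opposite parity. As $\beta_{-1-j}=-\beta_j$, each mean in \eqn{split} equals the corresponding mean over $-L\le j<L$. On these $2L$ nodes the exponentials $\e^{\ii k\beta}$, $-L<k\le L$, form an orthonormal basis. A single thus contributes exactly $\|g\|^2$.

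For a pair, let $u$ and $v$ be the coefficient vectors of $g_1(\beta_j)$ and $(-1)^jg_2(\beta_j)$ in this basis. Then $\|u\|=\|g_1\|$ and $\|v\|=\|g_2\|$, and the pair contributes $\|u+v\|^2$. The upper bound follows.

For the lower bound, note that the orders of a pair satisfy $\mu_1+\mu_2\ge a$, so both are positive. Put $R_i^2=(L-1)^2-(\mu_i-1)^2$ and let $\Omega$ be multiplication by $|k|$. The factor $(-1)^j=-\ii\e^{\ii L\beta_j}$ shifts frequencies by $L$ modulo $2L$, so Lemma~\ref{lem:bern} gives
\[
\|\Omega u\|\le R_1\|u\|,\qquad\|(L-\Omega)v\|\le R_2\|v\|.
\]
From $Lu=\Omega u-(L-\Omega)v+(L-\Omega)(u+v)$ and $\|v\|\le\|u\|+\|u+v\|$ we obtain
\[
(L-R_1-R_2)\|u\|\le2L\|u+v\|.
\]
The same holds with $v$ in place of $u$ on the left. The plane vectors $(R_i,\mu_i-1)$ have length $L-1$, whence $(R_1+R_2)^2\le4(L-1)^2-(a-2)^2$. Therefore
\[
L^2-(R_1+R_2)^2\ge(8-4\sqrt3)L+(2\sqrt3L-4)\tau+\tau^2\ge L(1+2\tau),
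\]
and $L-R_1-R_2\ge(1+2\tau)/2$. It follows that
\[
\|u\|^2+\|v\|^2\le\frac{32L^2}{(1+2\tau)^2}\|u+v\|^2.
\]
Summing over the alias classes completes the proof.
\end{proof}

%==============================================================================
\section{Lattice Packing of the Bicylinder}

A lattice is \emph{admissible} for $K$ if it has no non-zero point in the interior of $K$, that is, if the translates of $K/2$ by the lattice form a packing. An admissible lattice of least determinant is \emph{critical}. Put
\[
\Delta=\tfrac52-\sqrt3=0.76794\ldots,\qquad h_0=2\Delta/\sqrt3=0.88675\ldots.
\]
Apart from $K$ and $\Delta$, notation in this section is local.

\begin{theorem}\label{thm:packing}
The least determinant of an admissible lattice for $K$ is $\Delta$. Since $K$ has volume $16/3$, its densest lattice packing has density $2/(3\Delta)=(20+8\sqrt3)/39=0.8681\ldots$.
\end{theorem}

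With $r=\sqrt3/2$, the lattice generated by
\begin{equation}\label{best}
(r,\,1-r,\,\tfrac12),\qquad(r-1,\,r,\,\tfrac12),\qquad(0,0,1)
\end{equation}
has determinant $r^2+(1-r)^2=\Delta$. To see that it is admissible, let $i,j$ be the coefficients of the first two generators in a non-zero point. If $i=j=0$ then $|z|\ge1$. If $i^2+j^2=1$ then $\max(|x|,|y|)=r$ and $|z|\ge\frac12$. In all other cases $\max(|x|,|y|)\ge1$. This lattice is the scaled limit of the dual lattices of \eqn{nodes} with $a=\lceil\sqrt3L\rceil$.

For the lower bound we use Minkowski's theorem \cite{mink}, \cite[Lemma~2.2]{bh}: every origin-symmetric convex body in $\R^3$ has a critical lattice with a basis $b_1,b_2,b_3$ such that the boundary of the body contains either
\begin{itemize}
\item[(I)] the six vectors $b_i$ and $b_i-b_j$, $i<j$, or
\item[(II)] the six vectors $b_i$ and $b_i+b_j$, $i<j$.
\end{itemize}
We first prove a determinant inequality, then dispose of two special configurations, and finally treat the two types.

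\subsection{A determinant inequality}

We call $z$ the \emph{height}, and call the $(x,z)$ and $(y,z)$ planes the \emph{first} and \emph{second} planes. Lengths and inner products of orthogonal projections onto them carry the subscripts $1$ and $2$. A vector $P$ on the boundary of $K$ is \emph{red} if $|P|_1=1$ and \emph{blue} if $|P|_2=1$. It has at least one colour and may have both.

Consider vectors $U,V,W$ with $|V\pm W/2|_2=1$ and $|W|_1\le2$, and put $\D=|\det(U,V,W)|$. Change the sign of $W$ if necessary so that its height is non-negative. Since $\langle V,W\rangle_2=0$, there are orthonormal coordinates in each plane in which
\begin{equation}\label{coords}
\begin{aligned}
&\text{first plane:}&&U=(A,t),&&V=(u,v),&&W=(0,2\sigma),\\
&\text{second plane:}&&U=-(u',v'),&&V=(C',0),&&W=(0,2\sigma'),
\end{aligned}
\end{equation}
with $A,C',\sigma,\sigma'\ge0$. Write $\sigma=\sin\theta$, $C=\cos\theta$, $\sigma'=\sin\theta'$ and $C'=\cos\theta'$, with angles in $[0\dg,90\dg]$. Let $s,c$ be the heights of the two coordinate unit vectors in the first plane and $s',c'$ those in the second. Then $s^2+c^2=s'^2+c'^2=1$, and we may take $c,c'\ge0$. Computing the heights of $W$, $V$ and $U$ in both planes gives
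\begin{equation}\label{heights}
\sigma c=\sigma'c',\qquad us+vc=C's',\qquad As+tc=-(u's'+v'c').
\end{equation}
The two coordinates of the first plane and the first coordinate of the second have Jacobian $\pm c'$ with respect to $(x,y,z)$. Hence
\begin{equation}\label{det}
c'\D=2\sigma\,|AC'+uu'|.
\end{equation}

\begin{lemma}\label{lem:core}
Suppose that $30\dg\le\theta\le33\dg$, $\theta'\le\theta$, $u,u'\ge0$, $|t|\le\sigma/2$, and
\[
A^2+(\sigma-|t|)^2=1,\qquad|U+V|_1=|U-V|_2=1.
\]
Then $\D\ge\Delta$.
\end{lemma}

\begin{proof}
Put $\kappa=1-C<0.1614$ and $E=C^2+\kappa^2$. We have $A,C'\ge C$ and
\[
(A+u)^2+(t+v)^2=1,\qquad(C'+u')^2+v'^2=1.
\]
Thus $u,u'\le\kappa$, and
\begin{equation}\label{defect}
0\le1-A-u\le\frac{(t+v)^2}{1+C},\qquad0\le1-C'-u'\le\frac{v'^2}{1+C}.
\end{equation}

Suppose that $\D<\Delta$. Then $2\sigma AC'\le c'\D$, while $2\sigma C\ge\sqrt3/2$ and $2\sigma C^2\ge3/4$ in the given range of $\theta$. Using also $c=\sigma'c'/\sigma$ and $|t|=\sigma-\sqrt{1-A^2}$, we find in turn
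\[
A,C'<h_0,\qquad c'>0.9766,\qquad c>0.828,\qquad|t|<0.083.
\]
\eqn{heights} now gives
\[
|v'|\le0.91|s|+0.17|s'|+1.03|t|,\qquad|t+v|\le0.2|s|+1.08|s'|+|t|.
\]
Apply $(\sum x_i)^2\le\sum x_i^2/w_i$ with weights $w=(\frac34,\frac18,\frac18)$ to the first bound and $w=(\frac9{20},\frac9{20},\frac1{10})$ to the second. The result is
\begin{equation}\label{loss}
(t+v)^2+v'^2\le1.2s^2+2.83s'^2+19t^2.
\end{equation}

Next, $AC'+(1-A)(1-C')\ge E+(2C-1)(A+C'-2C)$ and $1-c'\ge s'^2/2$. Together with \eqn{defect}, these yield
\begin{equation}\label{gain}
\frac{1+C}{\kappa}\,(AC'+uu'-Ec')\ge\frac{1+C}{\kappa}\Bigl[(2C-1)(A+C'-2C)+\tfrac12Es'^2\Bigr]-(t+v)^2-v'^2.
\end{equation}
To bound the bracket, observe that $s^2\ge s'^2$ because $\sigma\ge\sigma'$, and that
\[
C'-C=\frac{\sigma^2(s^2-s'^2)}{c'^2(C+C')}\ge\kappa(s^2-s'^2),\qquad A-C=\frac{|t|(2\sigma-|t|)}{A+C}\ge\tfrac38|t|.
\]
Since $C\ge\cos33\dg$, we have $(1+C)(2C-1)>1.24$ and $(1+C)E/(2\kappa)>4.14$. The first term on the right of \eqn{gain} is therefore at least
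\[
1.24(s^2-s'^2)+4.14s'^2+2.88|t|\ge1.24s^2+2.9s'^2+34t^2.
\]
By \eqn{loss}, the right side of \eqn{gain} is non-negative, so $\D\ge2\sigma E=2\sigma C^2+2\sigma\kappa^2$. Both terms increase on $[30\dg,33\dg]$, and their sum at $30\dg$ is $\Delta$. This is a contradiction.
\end{proof}

Call the triple $U,V,W$ \emph{balanced} if
\[
|U\pm W/2|_1=|U+V|_1=1,\qquad|V\pm W/2|_2=|U-V|_2=1,\qquad\langle U,V\rangle_1\ge0\ge\langle U,V\rangle_2.
\]
Then $t=0$ and $A=C$, and $u,u'\ge0$ provided $C,C'>0$. Exchanging the planes and replacing $(U,V)$ by $(V,-U)$ preserves balance and exchanges $\theta$ with $\theta'$. We may thus assume that $\theta\ge\theta'$. For such a triple,
\begin{equation}\label{balanced}
\D\ge\Delta\quad\text{if }30\dg\le\theta\le33\dg,\quad\text{or if }\theta'\le30\dg\le\theta\le45\dg.
\end{equation}
The first case is Lemma~\ref{lem:core}. In what remains of the second, \eqn{det} gives $\D\ge\sin2\theta\cos\theta'\ge\sin66\dg\cos30\dg>0.79$.

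\subsection{Two special configurations}

\begin{lemma}\label{lem:hex}
An admissible lattice containing three vectors of one colour with sum zero has determinant at least $\Delta$.
\end{lemma}

\begin{proof}
Say the vectors are red, and put $g(z)=\sqrt{1-z^2}$. With their negatives they are the vertices of a hexagon contained in $K$. It lies in a plane $y=\psi(x,z)$ and projects onto a regular hexagon of side one in the first plane. By admissibility these vectors generate all lattice points of their plane. The next lattice plane is $y=\psi(x,z)+h$, where $h>0$ and the determinant equals $h\sqrt3/2$.

Minkowski's convex body theorem shows that the determinant is at least $2/3$, so $h>1/\sqrt3$. The unit disc lies in the projected hexagon enlarged by $2/\sqrt3$, so $\psi^2+z^2\le4/3$ on the disc. Hence $\psi+h>-g(z)$ there. By admissibility, every lattice point of the next plane that projects into the open unit disc has $y\ge g(z)$.

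The lattice points of that plane project onto the vertices of a tiling by unit equilateral triangles. If the origin is a vertex then $h\ge1$ and we are done. Otherwise take a triangle containing the origin. Its vertices lie in the open unit disc. Call them $Q_-,Q_0,Q_+$, with heights $z_-\le z_0\le z_+$, and put $Q_1=Q_-+Q_+-Q_0$. The unit circle about $Q_1$ meets the triangle in an arc from $Q_-$ to $Q_+$. We claim that, after possibly exchanging $Q_0$ and $Q_1$,
\begin{equation}\label{bary}
h\ge\lambda_-g(z_-)+\lambda_0g(z_0)+\lambda_+g(z_+),
\end{equation}
where the $\lambda_i$ are the barycentric coordinates of some point of height zero on this arc.

Since $y$ is affine on the lattice plane, \eqn{bary} holds for the barycentric coordinates of the origin. If $|Q_1|\ge1$, move from the origin horizontally towards the edge $Q_-Q_+$ until the arc is reached. This decreases $\lambda_0$ at fixed mean height. By concavity of $g$ it cannot increase the right side, and the claim follows.

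If $|Q_1|<1$, all four vertices satisfy $y\ge g(z)$. Then $h$ is at least the value at the origin of the least concave function on their rhombus that takes the values $g(z_i)$ at the vertices. The origin lies in the intersection of the unit discs about $Q_0$ and $Q_1$, a lens contained in the rhombus. On the horizontal chord of this lens through the origin, a concave function is smallest at an endpoint. That endpoint lies on one of the two arcs, and the concave function there is at least the barycentric mean over the corresponding triangle. This proves the claim.

Translate the triangle horizontally so that the point on the arc becomes the origin, and lift its vertices $(x_i,z_i)$ to $P_i=(x_i,g(z_i),z_i)$. Set
\[
W=P_+-P_-,\qquad V=\tfrac12(P_++P_-),\qquad U=V-P_0.
\]
Then $\D=|\det(P_-,P_0,P_+)|$ is $\sqrt3/2$ times the right side of \eqn{bary}. The triple is balanced. Its six lengths equal one by construction. The inequality $\langle U,V\rangle_1\ge0$ follows from $|P_0|_1\le1$, and $\langle U,V\rangle_2\le0$ holds because, in the second plane, $P_0$ lies on the unit circle between $P_-$ and $P_+$. The angle in the first plane is $30\dg$. The angle in the second is $\frac12(\arcsin z_++\arcsin|z_-|)\le45\dg$, since $z_++|z_-|\le1$. After ordering the two angles, \eqn{balanced} gives $\D\ge\Delta$.
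\end{proof}

\begin{lemma}\label{lem:axis}
An admissible lattice containing $(0,1,0)$ or $(1,0,0)$ has determinant at least $\sqrt{39}/8>\Delta$.
\end{lemma}

\begin{proof}
Say it contains $(0,1,0)$. Its projection to the first plane is a lattice with the same determinant, and every projected point has a lift with $|y|\le\frac12$. The projection is thus admissible for $\{x^2+z^2\le1,\ |z|\le\sqrt3/2\}$. Every symmetric convex plane domain has a critical lattice generated by three boundary vectors with sum zero \cite[Ch.~V]{cassels}. If none of these lies on a flat side, the determinant is $\sqrt3/2$. If two do, the third is a horizontal unit vector and the determinant is again $\sqrt3/2$. If exactly one does, its length $w$ lies in $[\sqrt3/2,1]$ and the determinant is $w\sqrt{1-w^2/4}\ge\sqrt{39}/8$.
\end{proof}

\subsection{Lattices of type I}

Here all six edges of the tetrahedron $0,b_1,b_2,b_3$ are coloured. A triangle of one colour is covered by Lemma~\ref{lem:hex}. A red four-cycle projects to a quadrilateral with unit sides and diagonals of length at most one. It cannot be a rhombus, whose squared diagonals sum to four, so one diagonal projects to zero and Lemma~\ref{lem:axis} applies. The same holds for blue.

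Otherwise neither colour contains a cycle. Each then has exactly three edges, and no edge has both colours. Since the complement of a star is a triangle, each colour forms a path. Label the red path $P_0P_1P_2P_3$ and set
\[
U=\tfrac12(P_0-P_1+P_2-P_3),\qquad V=\tfrac12(P_2+P_3-P_0-P_1),\qquad W=P_1+P_2-P_0-P_3.
\]
The red edges are $U\pm W/2$ and $U+V$, and the blue edges are $V\pm W/2$ and $U-V$. As $U\pm V\in K$, the triple is balanced, and $\D$ is the determinant of the lattice. Exchanging the colours changes $W$ only in sign, so we may name them so that $\theta\ge\theta'$. Then $\theta\ge30\dg$, because $W$ is a non-zero lattice vector.

We need two further constraints. Red edges have $|x|>|y|$ and blue edges have $|y|>|x|$. Two red vectors with a blue difference therefore have $x$-coordinates of the same sign. Applying this to $P_0-P_1$, $P_2-P_1$ and $P_2-P_3$ shows that $U\pm W/2$ have $x$-coordinates of the same sign. That is, $Cc>\sigma|s|$, so $C>0$ and $c>\sigma$. By \eqn{heights},
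\begin{equation}\label{range}
\sigma'\ge\sigma^2.
\end{equation}
Next, write $U+V=(\cos\delta,\sin\delta)$ in the first plane, where $|\delta|\le\theta$ because $u\ge0$. This vector is within distance one of both unit vectors $U\pm W/2$, since $V\mp W/2\in K$. Hence $\theta+|\delta|\le60\dg$ and
\[
u\ge\cos(60\dg-\theta)-\cos\theta=\sin(\theta-30\dg).
\]
Likewise $u'\ge\sin(\theta'-30\dg)$.

If $\theta'\le30\dg$, then $\theta\le45\dg$ by \eqn{range}. In view of \eqn{balanced}, we may thus assume that $33\dg\le\theta\le60\dg$ and $\theta'\ge30\dg$. \eqn{det} gives
\[
\D\ge J(\theta,\theta'):=2\sin\theta\bigl[\cos\theta\cos\theta'+\sin(\theta-30\dg)\sin(\theta'-30\dg)\bigr].
\]
This function is concave in $\theta'$. By \eqn{range}, $\theta'\ge40\dg$ when $\theta\ge55\dg$. It is therefore enough to check three endpoint values. The first two are
\begin{align*}
J(\theta,30\dg)&\ge\sin66\dg\cos30\dg>0.79&&(33\dg\le\theta\le55\dg),\\
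J(\theta,40\dg)&\ge\sin120\dg\cos40\dg+2\sin55\dg\sin25\dg\sin10\dg>0.78&&(55\dg\le\theta\le60\dg).
\end{align*}
The third is $J(\theta,\theta)=\sin\theta\,[2-\sin(2\theta-30\dg)]$. With $w=\tan(\theta-30\dg)\ge0$, its derivative per radian is
\[
\tfrac14\cos^3(\theta-30\dg)\,\bigl(\sqrt3-11w+13\sqrt3w^2+w^3\bigr).
\]
This is positive, since the quadratic part has discriminant $-35$. Hence $J(\theta,\theta)\ge J(33\dg,33\dg)>0.769>\Delta$, which settles type I.

\subsection{Lattices of type II}

Put $b_0=-b_1-b_2-b_3$. Any three of $b_0,\dots,b_3$ form a basis, and each has length at least one in some plane. In either plane,
\[
\sum_{i=0}^3|b_i|^2=|b_1+b_2|^2+|b_1+b_3|^2+|b_2+b_3|^2\le3.
\]
If three of the $b_i$ have length at least one in the same plane, their projections are unit vectors and the fourth projects to zero. The three unit vectors then sum to zero, so the determinant is at least $\sqrt3/2$.

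Otherwise two of the $b_i$ have length at least one in the first plane and the other two in the second. Write the first pair as $W/2\pm U$ and the second as $-W/2\pm V$. Then $\D$ is the determinant of the lattice. The vectors $W$ and $U\pm V$ are, up to sign, the three sums $b_i+b_j$, so they lie on the boundary. By symmetry let $W$ be red.

If $U\pm W/2$ are both on the boundary, they are red and Lemma~\ref{lem:hex} applies. If not, one of them is $\pm b_0$, the other is red, and $V\pm W/2$ are blue. In the coordinates of \eqn{coords} we then have
\[
\sigma=\tfrac12\ge\sigma',\qquad C=\sqrt3/2,\qquad A^2+(\tfrac12-|t|)^2=1.
\]
By convexity $U\in K$, so $|t|\le\frac14$. Thus $A,C'\ge C$. From $U\pm V\in K$ we get $|u|\le1-A$ and $|u'|\le1-C'$, so $c'\D\ge A+C'-1$.

Suppose that $\D<\Delta$. Then
\[
(A-C)+(C'-C)+\Delta(1-c')<\tfrac72-2\sqrt3<0.0359.
\]
It follows that $C'<0.902$, $c'>0.953$ and $c=2\sigma'c'>0.82$. Since $A-C=|t|(1-|t|)/(A+C)\ge0.4|t|$, it also follows that $0.4|t|+0.38s'^2<0.036$. \eqn{heights} gives $|v|\le1.1|s'|+0.094$. Therefore
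\[
2|t|+|v|<0.274+1.1|s'|-1.9s'^2<\tfrac12,
\]
and so $|t\pm v|<\frac12-|t|=\sqrt{1-A^2}$. Consequently $U+V$ can be red only if $u>0$, and $U-V$ only if $u<0$.

If one of them is red, replace $V$ by $-V$ if necessary so that $U+V$ is red and $U-V$ is blue. Then $u>0$, and $u'\ge0$ because $|U+V|_2\le|U-V|_2$. Lemma~\ref{lem:core} gives a contradiction.

If both are blue, then $u'=0$ and $|v'|=\sigma'$. \eqn{heights} gives $|As+tc|=c/2$, so $A|s|\ge c\sqrt{1-A^2}$, which means $c\le A$. Now $\D=AC'/c'<\Delta$ forces $A<h_0c'$ and $C'<h_0$. Hence $\sigma'=c/(2c')<h_0/2$, and
\[
1=\sigma'^2+C'^2<\tfrac54h_0^2<0.99.
\]
This contradiction settles type II and proves Theorem~\ref{thm:packing}.\hfill$\square$

%==============================================================================
\section{Lower Bound}

A lattice with too few points has a short dual vector, and hence a slow sine wave that vanishes on it. We show that a suitably localised piece of this wave is exponentially close to $\B$.

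\begin{theorem}\label{thm:lower}
For every $0<\varepsilon<1$ there are $\eta>0$ and $L_0$ with the following property. If $L\ge L_0$ and a lattice sampling $X$ has at most $(10-4\sqrt3-\varepsilon)L^3$ points, then some $f\in\B$ satisfies
\[
\|f\|=1,\qquad\max_{\rho\in X}|f(\rho)|\le\e^{-\eta L}.
\]
\end{theorem}

No reconstruction method can distinguish this signal from zero under sample errors of size $\e^{-\eta L}$.

\begin{proof}
\emph{A short dual vector.} Let $\Lambda$ be as in \eqn{lattice} and put $\Gamma=\{k:k\cdot\Lambda\subset2\pi\Z\}$. We identify the frequencies dual to $\alpha,\gamma,\beta$ with $x,y,z$ respectively, and write $\|k\|_K^2=\max(x^2,y^2)+z^2$. Define $\lambda\in(\frac12,1)$ by $\lambda^3=1-\varepsilon/(8\Delta)$. We claim that for large $L$ there is a non-zero $k\in\Gamma$ with $\|k\|_K\le2\lambda L$.

This is clear if $\Gamma$ has a non-zero vector of Euclidean length at most $L$. Otherwise we use the transference theorem: the covering radius of $\Lambda$ times the length of the shortest non-zero vector of $\Gamma$ is bounded by an absolute constant \cite[Ch.~XI]{cassels}. The Voronoi cells of $\Lambda$ then have diameter $O(1/L)$, and their volume is $8\pi^3/\det\Gamma$. Points in the interior of the box of \eqn{lattice} are distinct rotations, so
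\[
|X|\ge\bigl(\tfrac12-O(1/L)\bigr)\det\Gamma.
\]
As $10-4\sqrt3=4\Delta$, this gives $\det\Gamma\le(8\Delta-\varepsilon)L^3=\Delta(2\lambda L)^3$ for large $L$. The claim follows from Theorem~\ref{thm:packing}. Replacing $k$ by an integer multiple, we may assume that $\lambda L\le\|k\|_K\le2\lambda L$. Put $\xi=k/(2L)\in\lambda K$.

\emph{Localisation.} At $\xi=(x,y,z)$, the principal symbol of \eqn{lap} is
\[
p(\beta,\xi)=z^2+\frac{x^2-2xy\cos\beta+y^2}{\sin^2\beta}=z^2+x^2+\frac{(y-x\cos\beta)^2}{\sin^2\beta}.
\]
If $|y|\le|x|$, the last term has infimum zero over $0<\beta<\pi$. By symmetry, $\inf_\beta p(\beta,\xi)=\|\xi\|_K^2\le\lambda^2<\lambda$. By compactness of $\lambda K$, there are finitely many closed boxes in $(0,2\pi)\times(0,\pi)\times(0,2\pi)$, depending only on $\varepsilon$, such that for each $\xi\in\lambda K$ we have $p\le\lambda$ throughout one of them. Let $Q$ be that box. All constants below depend only on $\varepsilon$.

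Let $r>0$ be small and put $j=\lfloor r^2L\rfloor$. We use the standard cut-offs of analytic regularity theory \cite[Sec.~1.4]{hor}. Convolving the indicator of a smaller box with $2j$ smooth bumps of width comparable to $1/j$ gives a function $\chi$, supported in $Q$ and equal to one on a fixed box $Q'$, with
\[
|\partial^\nu\chi|\le(C_0j)^{|\nu|}\qquad(|\nu|\le2j).
\]
Define
\[
F(\rho)=\chi(\rho)\sin\bigl(L\xi\cdot(\rho-\rho_0)\bigr).
\]
This is a smooth function on $\SO$ that vanishes on $X$. Since $|k|\ge\lambda L$, the mean of the squared sine over $Q'$ tends to $\frac12$. Hence $\|F\|\ge c_0>0$ for large $L$.

\emph{Powers of $\Lap$.} For smooth $g$ put
\[
N_{\varrho,J}(g)=\sum_{|\nu|\le J}\frac{\varrho^{|\nu|}}{\nu!}\sup_Q|\partial^\nu g|.
\]
These norms are submultiplicative by the Leibniz rule. They satisfy $N_{\varrho-\delta,J-1}(\partial_ig)\le\delta^{-1}N_{\varrho,J}(g)$, because $n\delta(\varrho-\delta)^{n-1}\le\varrho^n$. Also $N_{r,2j}(\chi)\le\e^{3C_0rj}$. The conjugated operator has the form
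\[
P:=L^{-2}\e^{-\ii L\xi\cdot\rho}\,\Lap\,\e^{\ii L\xi\cdot\rho}=p(\beta,\xi)+L^{-1}p_0+\sum_{1\le|\nu|\le2}p_\nu\,L^{-|\nu|}\partial^\nu,
\]
with coefficients holomorphic and uniformly bounded in a fixed complex neighbourhood of $Q$. For small $r$, Cauchy's estimates give $N_{r,J}(p)\le\lambda+C_1r$ and $N_{r,J}(p_\nu)\le C_1$ for all $J$ and $|\nu|\le2$. Take $\delta=r/(4j)$, so that $1/(L\delta)\le4r$. For $L\ge1/r$ and $2\delta<\varrho\le r$ we obtain
\[
N_{\varrho-2\delta,J-2}(Pg)\le(\lambda+C_2r)\,N_{\varrho,J}(g).
\]
Fix $r$ so small that $q=(\lambda+C_2r)\e^{3C_0r}<1$. Iterating $j$ times gives $\sup|P^j\chi|\le q^j$. The same applies to $-\xi$, so
\[
\|\Lap^jF\|\le L^{2j}q^j.
\]

\emph{Projection.} Let $F_\ell$ be the component of $F$ of degree $\ell$ and put $f=\sum_{\ell<L}F_\ell$. Unitarity of the Wigner matrices gives $\sup|F_\ell|\le(2\ell+1)\|F_\ell\|$. For $j\ge2$, therefore,
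\[
\sup|F-f|\le q^j\sum_{\ell\ge L}(2\ell+1)\Bigl(\frac{L^2}{\ell(\ell+1)}\Bigr)^{2}=L^2q^j.
\]
Thus $|f|\le L^2q^j$ on $X$, while $\|f\|\ge c_0-L^2q^j$. Since $j=\lfloor r^2L\rfloor$, normalising $f$ proves the theorem.
\end{proof}

%==============================================================================
\section{Fast Algorithms}

Because aliasing couples the orders $(m,n)$ only in pairs, it can be undone within the asymptotic cost of the algorithm of \cite{so3}.

\begin{theorem}\label{thm:fast}
On the grid of \eqn{nodes}, the forward and inverse Wigner transforms of $f\in\B$ can be computed exactly in $O(L^4)$ arithmetic operations, including all set-up. In exact arithmetic, sample errors with root mean square $\zeta$ change the reconstructed signal by at most $8L\zeta/(1+2\tau)$ in $\mathrm L^2(\SO)$.
\end{theorem}

\begin{proof}
The samples at each $\beta_j$ form a coset of a product of at most two cyclic groups. FFTs of arbitrary length \cite{blue} therefore give, in $O(L^3\log L)$ operations overall, the values $g(\beta_j)$ for all singles and $y_j=g_1(\beta_j)+(-1)^jg_2(\beta_j)$ for all pairs.

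To separate a pair we use the short recurrence for discrete orthogonal polynomial vectors (cf.\ \cite{vbb}). Let $T=\operatorname{diag}(\cos\beta_j)$. Let $\omega_1,\omega_2\in\R^L$ be the sampled prefactors in \eqn{Vmn}, with $\omega_2$ multiplied by $(-1)^j$. The vectors $T^r\omega_i$, $0\le r<L-\mu_i$, $i=1,2$, are linearly independent by Theorem~\ref{thm:sampling}. List them as $e_1,e_2,\dots$ by increasing $r+\mu_i$, breaking ties by $i$. Except on the last two vectors, $T$ preserves this order and sends $e_k$ to $e_{k'}$ with $k'\in\{k+1,k+2\}$.

Let $q_1,q_2,\dots$ be the associated Gram--Schmidt basis. Then $q_{k'}$ is obtained by orthonormalising $Tq_k$ against the preceding basis vectors. At most four of these contribute, since
\[
\langle Tq_k,q_i\rangle=\langle q_k,Tq_i\rangle=0\qquad(i<k-2).
\]
The two starting vectors are treated directly. The whole basis thus costs $O(L^2)$ operations. At the same cost we record the splitting of each $q_k$ into its parts generated by $\omega_1$ and $\omega_2$. Splitting $\sum_k\langle y,q_k\rangle q_k$ accordingly gives $g_1(\beta_j)$ and $g_2(\beta_j)$. There are $O(L^2)$ pairs, so this stage costs $O(L^4)$.

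Extension by parity and an FFT now give the Fourier coefficients, for $|k|<L$, of every $g_{mn}$. The remaining integrals $\int_0^\pi g_{mn}d^\ell_{mn}\sin\beta\,\mathrm d\beta$ are evaluated as in \cite{so3}, by a convolution followed by a sum against $d^\ell_{km}(\pi/2)\,d^\ell_{kn}(\pi/2)$. This costs $O(L^2)$ for each $(m,n)$, and the table of $d$-values costs $O(L^3)$ by recursion \cite{risbo}. For the inverse transform, compute the values $g_{mn}(\beta_j)$ from the same table in $O(L^4)$ operations, combine the members of each pair and apply inverse FFTs.

On arbitrary data, the forward algorithm makes an orthogonal projection within each alias class, separates the pairs, and finally projects orthogonally onto $\B$ in $\mathrm L^2(\SO)$. By \eqn{frame} and \eqn{haar}, its norm is at most $\sqrt{\pi/2}\cdot6L/(1+2\tau)$. This gives the error bound.
\end{proof}

%==============================================================================
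\section{Evaluation}

Table~\ref{tab} compares the size of the grid for $a=\lceil\sqrt3L\rceil$ with the count $[(L-1)(2L-1)+1](2L-1)$ of \cite{so3}. The saving exceeds $20\%$ at $L=64$ and tends to $1-\Delta\approx23.2\%$. The entries are evaluated from the two formulas. We have not implemented the algorithm and make no claim about its rounding errors or measured speed.

\begin{table}[h]
\centering
\caption{Number of samples at band-limit $L$}
\label{tab}
\begin{tabular}{rcrrc}
\hline
$L$ & $(a,b)$ & McEwen \emph{et al.} \cite{so3} & \eqn{nodes} & Ratio\\
\hline
16 & $(28,3)$ & 14\,446 & 12\,688 & 0.878\\
64 & $(111,16)$ & 1\,016\,254 & 804\,928 & 0.792\\
256 & $(444,67)$ & 66\,586\,366 & 51\,616\,000 & 0.775\\
1024 & $(1774,273)$ & 4\,286\,585\,854 & 3\,298\,923\,520 & 0.770\\
\hline
\end{tabular}
\end{table}

%==============================================================================
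\section{Conclusions}

For lattice sampling in the Euler angles, the constant $4$ in the sampling theorem of \cite{so3} can be lowered to $10-4\sqrt3$ while keeping an exact $O(L^4)$ transform. Noise amplification is $O(L)$ at this constant, can be kept bounded at any larger one, and is exponential for every lattice at any smaller one. The threshold is four times the critical determinant of the bicylinder, which we have shown to be $\frac52-\sqrt3$.

The lower bound concerns lattices and stability. It does not apply to scattered samples, and it does not exclude smaller lattices that determine a signal from noiseless data. We have treated only equal band-limits. Lower azimuthal or directional band-limits lead to a bicylinder truncated by pairs of planes, whose densest lattice packings we leave open.

\end{document}
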